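# Cox estimates under affine follow-up contamination: a second saturation level before separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a covariate $W=A+\gamma U$, which contains the realised follow-up time $U$, is fitted as a baseline variable in a Cox model. In the known continuous-time benchmarks the least-false coefficient saturates as $\gamma\to\infty$, yet at any fixed sample size $n$ the estimate eventually ceases to exist. We determine what happens between these limits when $A$ is independent of the outcome with variance $\sigma_A^2\in(0,\infty)$, $U$ has a bounded density, and events have positive probability. If $n\ll\gamma\ll n^2$, the estimator converges to $-\pi/(\sqrt6\,\sigma_A)$, whatever the shapes of the covariate, event and censoring laws. The population saturation level, which does depend on the shape of the law of $A$, is recovered for $1\ll\gamma\ll n$ under further moment conditions. An exact criterion describes the crossover at $\gamma\asymp n$, and separation sets in at $\gamma\asymp n^2$. On the second plateau, if $A$ has moments of all orders, the estimator is asymptotically normal but the subject-level sandwich underestimates its asymptotic variance. An event-level sandwich is consistent there.

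## 1 Introduction

Age at exit equals age at entry plus time under observation. When it is used as a fixed Cox covariate, the model is partly being asked to predict follow-up from follow-up. The contaminating part can dominate: if entry ages have a standard deviation of one month and follow-up has a standard deviation of ten years, its spread is 120 times that of the baseline part. Such a ratio can be comparable with the size of a small cohort, and it far exceeds the size of a typical stratum.

In this situation a risk set may be large while almost all of its fitted weight falls on the one or two subjects who are about to leave. Risk-set sums are then poorly approximated by their expectations. We show that the estimator can still settle on a deterministic value, and that this value generally differs from the least-false coefficient.

### 1.1 Motivation and related work

Wolfe and Strawderman (1996) warned against treating summaries of completed follow-up as baseline covariates. Akhmedov (2026), the closest earlier work, quantified the error for $W=A+\gamma U$, using the notion of a least-false parameter (Struthers and Kalbfleisch 1986). With exponential exit times, the least-false coefficient $\theta^\dagger$ tends, as $\gamma\to\infty$, to the negative root of $\theta K_A'(\theta)=1$ when that root exists. Here $K_A$ is the cumulant generating function of $A$, and for Gaussian $A$ the root is $-1/\sigma_A$. That paper also justifies the sandwich variance of Lin and Wei (1989) at fixed $\gamma$ and fixed analysis horizon. It stresses that its asymptotics are pointwise in $\gamma$, and observes that the two iterated limits of the separation probability are zero and one.

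Related effects are known in other settings. Under misspecification, the limit of a nested case-control analysis can depend on the number of controls (Xiang and Langholz 1999). Kuchelmeister and van de Geer (2024) give rates and a separation bound for logistic regression fitted to probit data with small noise. Candès and Sur (2020) locate the separation threshold of high-dimensional logistic regression. These results do not describe a full-cohort Cox fit whose contamination grows with $n$.

Several of our tools are classical. The connection between logit choice probabilities and Gumbel noise is treated by Yellott (1977), and equating variances is a familiar rule of thumb for converting logit coefficients (see Amemiya 1981). Poisson and normal limits for sums over close pairs go back to Silverman and Brown (1978) and Jammalamadaka and Janson (1986). We prove the versions needed here, using cumulants as in Janson (1988). Cattaneo, Crump and Jansson (2014) showed, for kernel-based estimators, that conventional variance estimates can fail when pair terms dominate.

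**The gap**

The iterated limits leave three questions open.

1. What does the Cox estimator converge to when $n$ and $\gamma$ grow together?
2. At what scale does separation begin, and does the least-false coefficient describe the estimator up to that scale?
3. Is the subject-level sandwich valid wherever the estimator is asymptotically normal?

### 1.2 Contributions

Our standing assumptions are that $A$ is independent of the outcome and has finite positive variance, that $U$ has a bounded density, and that events have positive probability.

**A second saturation level.** Write $\hat\theta_n$ for the usual Cox estimator, computed from all event times. There are five regimes.

| Contamination | Limit of $\hat\theta_n$ | Result |
|---|---|---|
| $1\ll\gamma\ll n$ | negative root of $\theta K_A'(\theta)=1$, if it is interior to the domain of $K_A$ and $\mathbb EU^2<\infty$ | Theorem 3.4 |
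| $n/\gamma\to\alpha\in(0,\infty)$ | constant determined by an explicit criterion | Theorem 3.2 |
| $n\ll\gamma\ll n^2$ | $-\pi/(\sqrt6\,\sigma_A)$ | Theorem 3.2 |
| $n^2/\gamma\to$ a positive constant | random, with an atom at $-\infty$ | Theorem 4.1 |
| $\gamma\gg n^2$ | no finite estimate | Theorem 4.1 |

The third row is the main result. The same constant is the strong-contamination limit for Cox regression with many strata of a fixed size. Without censoring, a version also holds when $A$ has a true effect.

**Inference.** On the second plateau, when $A$ has moments of all orders, the estimator is asymptotically normal with rate $n/\sqrt\gamma$. The ratio of the subject-level sandwich to the asymptotic variance tends to a constant strictly between $1/2$ and $1$. For Gaussian $A$ the model-based variance is conservative there, at every event fraction.

**Repair.** Under the same conditions, replacing score residuals by Schoenfeld residuals makes the sandwich consistent.

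**Organisation**

Section 2 sets up the model. Section 3 derives the two saturation levels and the crossover. Section 4 treats separation and Section 5 inference. Section 6 discusses interpretation and limitations.

## 2 The model

Let $(A_i,U_i,\Delta_i)$, $i=1,\dots,n$, be independent copies of $(A,U,\Delta)$, where $U=T\wedge C\ge0$ and $\Delta=\mathbf 1\{T\le C\}$. Their law is fixed. The fitted covariate is $W_i=A_i+\gamma U_i$, and $\gamma=\gamma_n\to\infty$. Except in Section 3.4 we assume:

- **(M1)** $A$ is independent of $(U,\Delta)$, with $\mathbb EA=0$ and $0<\sigma_A^2=\operatorname{Var}A<\infty$.
- **(M2)** $U$ has a density $f\le\bar f<\infty$, and $p=\mathbb P(\Delta=1)>0$.

Let $f_1\le f$ be the event subdensity, and put

$$\chi(u)=\int f_1(t)f(t+u)\,\mathrm dt,\qquad \chi=\chi(0)>0,\qquad N_n=\frac{\chi n^2}{\gamma}.$$

Define the *gap* $d_{ij}=W_j-W_i$ if $\Delta_i=1$ and $U_j>U_i$, and $d_{ij}=\infty$ otherwise. Any term involving an infinite gap is read as zero. With $x=-\theta$, the negative partial log-likelihood is

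$$L_n(x)=\sum_i\log\Big(1+\sum_j e^{-xd_{ij}}\Big).$$

Let $\hat x_n=-\hat\theta_n$ be its minimiser over $\mathbb R$, with $\hat x_n=\infty$ if there is no unique minimiser.

The function $L_n$ is convex and analytic. Hence $L_n(x\pm\delta)>L_n(x)$ implies $|\hat x_n-x|<\delta$. Pointwise convergence in probability of the centred and rescaled criterion, near a strict minimiser of its limit, therefore gives convergence of $\hat x_n$ to that minimiser.

We use the Efron–Stein inequality (Efron and Stein 1981) in the form $\operatorname{Var}F\le\sum_j\mathbb E(F-F^{(j)})^2$, where $F^{(j)}$ is any statistic not involving subject $j$. We also use that $W$ has a density bounded by $\bar f/\gamma$, so that

$$\sup_w\mathbb P(|W-w|\le M)\le 2M\bar f/\gamma. \tag{1}$$

Finally, let $D=A_2-A_1$ have distribution function $G$, and write

$$\langle h\rangle=\mathbb E\int_0^\infty h(D+s)\,\mathrm ds=\int_{\mathbb R}h(w)G(w)\,\mathrm dw,\qquad l_x(w)=\log(1+e^{-xw}).$$

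**Lemma 2.1 (Intensity of gaps).** For measurable $h\ge0$,

$$\gamma\,\mathbb Eh(d_{12})=\mathbb E\int_0^\infty h(D+s)\,\chi(s/\gamma)\,\mathrm ds\le\bar f\langle h\rangle. \tag{2}$$

If $\langle h\rangle<\infty$, then $\gamma\,\mathbb Eh(d_{12})\to\chi\langle h\rangle$.

*Proof.* Substitute $s=\gamma(U_2-U_1)$. The function $\chi(\cdot)$ is at most $\bar f$, and it is continuous because translation is continuous in $L^1$. Dominated convergence gives the limit. ∎

## 3 Two saturation levels and the crossover between them

### 3.1 The exact expected criterion

Fix $x>0$. Let $\mathcal E$ be a standard exponential variable independent of $A$, and let $H_x$ be the distribution function of $B=A+x^{-1}\log\mathcal E$. Write

$$\bar H_x(y)=1-H_x(y)=\mathbb E\exp\{-e^{x(y-A)}\},\qquad I_x(y)=\int_{-\infty}^yH_x(v)\,\mathrm dv.$$

**Lemma 3.1 (Gumbel smoothing).** For independent copies $A_0,A_1,\dots$ of $A$ and any finite or countable family of constants $s_j$,

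$$\mathbb E\log\Big(1+\sum_{j\ge1}e^{-x(A_j-A_0+s_j)}\Big)=x\int\bar H_x(y)\Big\{1-\prod_{j\ge1}\bar H_x(y-s_j)\Big\}\mathrm dy. \tag{3}$$

Moreover, for every law of $A$ with finite variance,

$$\langle l_x\rangle=x\int\bar H_x(y)I_x(y)\,\mathrm dy=\frac{\sigma_A^2\,x}{2}+\frac{\pi^2}{12x}. \tag{4}$$

*Proof.* For $a>0$ and $b\ge0$, Frullani's integral gives

$$\log(1+b/a)=x\int e^{-ae^{xy}}\big(1-e^{-be^{xy}}\big)\,\mathrm dy.$$

Take $a=e^{-xA_0}$ and $b=\sum_je^{-x(A_j+s_j)}$. Tonelli's theorem and independence yield (3).

Integrating the one-term case of (3) over $s_1>0$ gives the first equality in (4). If $B'$ is an independent copy of $B$, then $I_x(y)=\mathbb E(y-B')_+$. Since $B-B'$ is symmetric,

$$\int\bar H_xI_x=\tfrac12\,\mathbb E(B-B')_+^2=\tfrac12\operatorname{Var}B=\tfrac12\Big(\sigma_A^2+\frac{\pi^2}{6x^2}\Big),$$

where we used $\operatorname{Var}\log\mathcal E=\pi^2/6$. ∎

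Apply (3) conditionally on the exit times, and then average over the other $n-1$ subjects. This gives the exact formula

$$\mathbb EL_n(x)=nx\iint f_1(t)\bar H_x(y)\Big[1-\Big\{1-\frac{I_{x,\gamma}(t,y)}{\gamma}\Big\}^{n-1}\Big]\mathrm dt\,\mathrm dy, \tag{5}$$

where $I_{x,\gamma}(t,y)=\int_0^\infty H_x(y-s)f(t+s/\gamma)\,\mathrm ds$.

### 3.2 The second level and the crossover

For $\alpha\in(0,\infty)$ and $x>0$ define

$$Q_\alpha(x)=x\iint f_1(t)\bar H_x(y)\,\frac{1-e^{-\alpha f(t)I_x(y)}}{\alpha}\,\mathrm dt\,\mathrm dy,\qquad Q_0(x)=\chi\Big(\frac{\sigma_A^2x}{2}+\frac{\pi^2}{12x}\Big).$$

**Theorem 3.2 (Second saturation level).** Assume (M1)–(M2). For each $\alpha\in[0,\infty)$, $Q_\alpha$ has a unique minimiser $x_\alpha\in(0,\infty)$. If $n/\gamma\to\alpha$ and $n^2/\gamma\to\infty$, then $\hat\theta_n\xrightarrow{p}-x_\alpha$. In particular,

$$\hat\theta_n\xrightarrow{p}-x_0=-\frac{\pi}{\sqrt6\,\sigma_A}\qquad\text{whenever }n\ll\gamma\ll n^2.$$

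*Proof. Step 1: the mean.* Fix $x>0$. For each $y$ we have $I_{x,\gamma}(t,y)\le\bar fI_x(y)$. Continuity of translation gives $I_{x,\gamma}(\cdot,y)\to f(\cdot)I_x(y)$ in $L^1(\mathrm dt)$. The map

$$v\mapsto\frac\gamma n\big[1-(1-v/\gamma)^{n-1}\big]$$

is 1-Lipschitz on $[0,\gamma]$ and vanishes at zero. It converges pointwise to $(1-e^{-\alpha v})/\alpha$, read as $v$ when $\alpha=0$.

After multiplying (5) by $\gamma/n^2$, the integral over $t$ therefore converges for each $y$. It is dominated by $x\bar f\,\bar H_x(y)I_x(y)$, which is integrable by (4). Hence $\gamma n^{-2}\,\mathbb EL_n(x)\to Q_\alpha(x)<\infty$.

*Step 2: concentration.* Obtain $L_n^M$ from $L_n$ by discarding all gaps with $|d_{ij}|>M$. Since $u\mapsto\log(1+u)$ is increasing and subadditive,

$$0\le L_n(x)-L_n^M(x)\le\sum_{i,j}l_x(d_{ij})\mathbf 1\{|d_{ij}|>M\}. \tag{6}$$

By (2) and (4), the mean of the right side, multiplied by $\gamma/n^2$, tends to zero as $M\to\infty$, uniformly in $n$.

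Deleting subject $j$ changes $L_n^M(x)$ by at most $l_x(-M)$ times the number of $i\ne j$ with $|W_i-W_j|\le M$. Given $W_j$, that number is binomial with mean at most $2M\bar fn/\gamma$, by (1). As $n/\gamma$ is bounded, the Efron–Stein inequality gives $\operatorname{Var}L_n^M(x)=O(n^2/\gamma)$. Since $n^2/\gamma\to\infty$, it follows that $\gamma n^{-2}L_n(x)\xrightarrow{p}Q_\alpha(x)$.

*Step 3: the minimiser.* For $\alpha=0$, differentiation gives $x_0^2=\pi^2/(6\sigma_A^2)$. For $\alpha>0$, let $(s_j)$ be a Poisson process on $(0,\infty)$ of rate $\alpha f(t)$, independent of the $A_j$. Then $\mathbb E\prod_j\bar H_x(y-s_j)=e^{-\alpha f(t)I_x(y)}$, so (3) gives

$$Q_\alpha(x)=\frac1\alpha\int f_1(t)\,\mathbb E\log\Big(1+\sum_je^{-x(A_j-A_0+s_j)}\Big)\mathrm dt.$$

For $f(t)>0$ the logarithm is almost surely strictly convex in $x$. It tends to infinity as $x\downarrow0$, because there are infinitely many points. It also tends to infinity as $x\to\infty$ if some $A_j-A_0+s_j$ is negative, which has positive probability because $A$ is non-degenerate. Thus $Q_\alpha$ is strictly convex and, by Fatou's lemma, diverges at both ends of $(0,\infty)$. The convexity argument of Section 2 completes the proof. ∎

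No exponential moment was used. The theorem therefore covers, for example, Student covariates with finite variance, for which the population score is undefined at every $\theta\ne0$.

**Corollary 3.3 (Small strata).** Assume (M1)–(M2), and fix $m\ge2$. Consider the stratified Cox estimator based on independent strata, each consisting of $m$ independent subjects. For each sufficiently large $\gamma$ it converges in probability as the number of strata grows. Its limit tends to $-\pi/(\sqrt6\,\sigma_A)$ as $\gamma\to\infty$.

*Proof.* By the law of large numbers, the limiting criterion on $(0,\infty)$ is the strictly convex function $\mathbb EL_m$. Step 1, with $n=m$ fixed, gives $\gamma\,\mathbb EL_m(x)\to m(m-1)Q_0(x)$. Apply the convexity argument to both limits. ∎

### 3.3 Recovering the population level

Write $K_A(\theta)=\log\mathbb Ee^{\theta A}$. For weaker contamination we need one more assumption.

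- **(M3)** $\mathbb EU^2<\infty$, and the equation $\theta K_A'(\theta)=1$ has a root $-x_\infty<0$ in the interior of the domain of $K_A$.

**Theorem 3.4 (First saturation level).** Assume (M1)–(M3). If $\gamma\to\infty$ and $\gamma/n\to0$, then $\hat\theta_n\xrightarrow{p}-x_\infty$. Moreover, $\alpha\mapsto x_\alpha$ is continuous on $[0,\infty]$.

*Proof.* The function $Q_\infty(x)=K_A(-x)-\log x$ is finite and strictly convex near $x_\infty$, and is minimised there. Fix $x$ in that neighbourhood and write

$$L_n(x)=\sum_i\Delta_i\{xA_i+\log(n/\gamma)+\log V_i\},\qquad V_i=\frac\gamma n\sum_{j:U_j\ge U_i}e^{-xA_j-x\gamma(U_j-U_i)}.$$

We show that $\log V_1\to\log f(U_1)+Q_\infty(x)$ in $L^1$.

*Step 1: convergence in probability.* The term $j=1$ of $V_1$ tends to zero. Given $U_1=t$, the remaining sum has mean

$$\frac{n-1}{n}\,e^{K_A(-x)}\int_0^\infty e^{-xs}f(t+s/\gamma)\,\mathrm ds,$$

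which converges to $f(t)e^{K_A(-x)}/x$ in $L^1(f(t)\,\mathrm dt)$. If each $e^{-xA_j}$ is capped at $M$, the conditional variance is at most $M^2\bar f\gamma/(2xn)\to0$. The part removed by the cap has mean at most $\bar f\,\mathbb E(e^{-xA}-M)_+/x$, which is small for large $M$. Hence $V_1\xrightarrow{p}f(U_1)e^{Q_\infty(x)}$, and this limit is almost surely positive.

*Step 2: uniform integrability.* Since $\mathbb EV_1$ is bounded, $(\log V_1)_+$ is bounded in $L^2$.

For the negative part, divide $[0,\infty)$ into cells $[k/\gamma,(k+1)/\gamma)$, with probabilities $p_k$. Let $Z_i\ge1$ count the subjects in the cell of $U_i$ with $U_j\ge U_i$, and let $\bar A_i$ be the average of their $A_j$. Jensen's inequality and (M1) give

$$\log V_i\ge\log(\gamma Z_i/n)-x\bar A_i-x,\qquad\mathbb E\bar A_i^2\le\sigma_A^2.$$

A cell holding $m$ subjects contributes at most $2\sqrt m$ to $\sum_iZ_i^{-1/2}$. By exchangeability and concavity of the square root,

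$$\mathbb E(\gamma Z_1/n)^{-1/2}\le\frac{2}{\sqrt\gamma}\sum_k\sqrt{p_k}\le2\big\{(1+\gamma^{-1})\,\mathbb E(1+U)^2\big\}^{1/2}.$$

The last step is Cauchy–Schwarz with $\sum_{k\ge0}(1+k/\gamma)^{-2}\le1+\gamma$. Thus $(\log V_1)_-$ is also bounded in $L^2$, and the $L^1$ convergence follows.

*Step 3: conclusion.* Exchangeability and the law of large numbers now give

$$\frac1nL_n(x)-\frac1n\sum_i\Delta_i\log\frac{nf(U_i)}{\gamma}\xrightarrow{p}p\,Q_\infty(x).$$

The centring does not involve $x$, so $\hat x_n\xrightarrow{p}x_\infty$.

For continuity, let $\alpha_k\in(0,\infty)$ tend to $\alpha\in[0,\infty]$. By Theorem 3.2 we can choose increasing $n_k$ such that, with $\gamma=n_k/\alpha_k$, both $\gamma$ and $n_k^2/\gamma$ exceed $k$ and $\mathbb P(|\hat x_{n_k}-x_{\alpha_k}|>1/k)<1/k$. The convergence results already proved apply along this subsequence and give $\hat x_{n_k}\xrightarrow{p}x_\alpha$. Hence $x_{\alpha_k}\to x_\alpha$. ∎

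Either level can be the larger, as three examples show.

| Law of $A$, centred | Equation for $x_\infty$ | $\sigma_Ax_\infty$ | $\sigma_Ax_0$ |
|---|---|---|---|
| standard Gaussian | $x^2=1$ | 1 | 1.2825 |
| standard Gumbel (maximum) | $x\{\psi(1+x)-\psi(1)\}=1$ | 1.2825 | 1.2825 |
| standard exponential | $x^2=1+x$ | 1.6180 | 1.2825 |

Here $\psi$ is the digamma function. Under (M1)–(M3), every value between the two levels is the limit of $\hat x_n$ along some sequence $\gamma_n$.

**Remark 3.5 (Competing exponentials).** If $T$ and $C$ are independent exponentials with total rate $\kappa$, then $f_1=pf$ and $f(U)$ is uniform on $(0,\kappa)$. Hence

$$Q_\alpha(x)=\frac{px}{\alpha}\int\bar H_x(y)\Big\{1-\frac{1-e^{-\alpha\kappa I_x(y)}}{\alpha\kappa I_x(y)}\Big\}\mathrm dy.$$

For a given shape of $A$, the standardised limit $\sigma_Ax_\alpha$ depends only on $\lim n/\rho$, where $\rho=\gamma/(\kappa\sigma_A)$ is the contamination ratio of Akhmedov (2026).

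### 3.4 A covariate with a true effect

The second plateau does not require $A$ to be irrelevant to the outcome.

**Proposition 3.6 (Dependence without censoring).** Suppose that there is no censoring and that, given $A=a$, $T$ has a density $f(t\mid a)\le b(a)$, where $\mathbb E[\{1+b(A)\}(1+A^2)]<\infty$. Let $f$ be the marginal density of $T$, and suppose that

$$\bar\sigma^2=\frac{\int f(t)^2\operatorname{Var}(A\mid T=t)\,\mathrm dt}{\int f(t)^2\,\mathrm dt}>0.$$

If $n\ll\gamma\ll n^2$, then $\hat\theta_n\xrightarrow{p}-\pi/(\sqrt6\,\bar\sigma)$.

*Proof.* Bound (1) holds with $\bar f=\mathbb Eb(A)$. The equality in (2) holds with $\chi(u)$ replaced by $\int f(t\mid A_1)f(t+u\mid A_2)\,\mathrm dt$, which is continuous in $u$ and at most $b(A_1)$. Also $\int_0^\infty l_x(D+s)\,\mathrm ds$ is bounded by a constant times $1+D^2$, and $\mathbb E[b(A_1)(1+D^2)]<\infty$. The truncation and variance estimates in Step 2 of Theorem 3.2 therefore remain valid.

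The difference between $L_n^M(x)$ and $\sum_{i,j}l_x(d_{ij})\mathbf 1\{|d_{ij}|\le M\}$ is at most $l_x(-M)$ times the number of triples of distinct indices with $|d_{ij}|,|d_{ik}|\le M$. By (1) its mean is $O(n^3/\gamma^2)=o(n^2/\gamma)$. Dominated convergence gives

$$\frac{\gamma}{n^2}L_n(x)\xrightarrow{p}\int f(t)^2\,\mathbb E_t\!\int_0^\infty l_x(D+s)\,\mathrm ds\,\mathrm dt,$$

where under $\mathbb E_t$ the variables $A_1,A_2$ are independent with the law of $A$ given $T=t$. Applying (4) to that law shows that the limit is $\{\bar\sigma^2x/2+\pi^2/(12x)\}\int f^2$. ∎

This covers the model $\lambda(t\mid A)=\lambda e^{\beta A}$ with Gaussian $A$, on taking $b(a)=\lambda e^{\beta a}$. The limiting coefficient is negative for every $\beta$.

## 4 The separation window

Provided some finite gap is positive, a finite estimate exists exactly when some gap is negative. The number of negative gaps is of order $N_n$.

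**Theorem 4.1 (Poisson limit).** Assume (M1)–(M2), and let $N_n\to N\in[0,\infty)$. Then

$$\mathbb P(\hat x_n=\infty)\to\exp\big(-\tfrac12N\,\mathbb E|D|\big). \tag{7}$$

If $N>0$, let $\Pi$ be a Poisson process on $\mathbb R$ with intensity $NG(w)\,\mathrm dw$, and put $L(x)=\sum_{w\in\Pi}l_x(w)$. Let $X$ be the minimiser of $L$ on $(0,\infty)$ if $\Pi$ has a negative point, and $X=\infty$ otherwise. Then $\hat x_n\Rightarrow X$ on the extended real line.

*Proof.* By symmetry of $D$, $\int_{-\infty}^0G=\mathbb E|D|/2$. If $N=0$, (2) shows that with probability tending to one there is no negative gap. Then $L_n$ is non-increasing and $\hat x_n=\infty$.

Let $N>0$. For bounded intervals $\mathcal I_1,\dots,\mathcal I_r$, consider the sum of $\mathbb P(d_{i_1j_1}\in\mathcal I_1,\dots,d_{i_rj_r}\in\mathcal I_r)$ over $r$-tuples of distinct ordered pairs.

- Tuples whose pairs share no subject contribute $\prod_kN\langle\mathbf 1_{\mathcal I_k}\rangle+o(1)$, by Lemma 2.1.
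- Tuples containing both orientations of a pair contribute zero.
- In every other tuple, the graph formed by the pairs has a component with $v\ge3$ vertices. Applying (1) along a spanning tree, such a component contributes a factor $O(n^v\gamma^{1-v})=o(1)$, while components with two vertices contribute $O(1)$.

Thus all factorial moments converge, and the point process of gaps converges to $\Pi$. The same bound shows that, with probability tending to one, no two gaps in $[-M,M]$ share a subject. In that case $L_n^M(x)$ is the sum of $l_x$ over those gaps. Letting $M\to\infty$ and using (2) and (6), the finite-dimensional distributions of $L_n$ on $(0,\infty)$ converge to those of $L$. Likewise, the number of negative gaps converges in law to a Poisson variable with mean $N\mathbb E|D|/2$.

The process $\Pi$ has infinitely many positive points, so some finite gap is positive with probability tending to one. This proves (7). The function $L$ is almost surely finite by (4), strictly convex, and diverges as $x\downarrow0$. It diverges at infinity if $\Pi$ has a negative point and is strictly decreasing otherwise, so $X$ is well defined. For $0<a<b$, convexity and the portmanteau theorem give

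$$\limsup\mathbb P(\hat x_n\le a)\le\mathbb P\{L(a)\le L(b)\}\le\mathbb P(X<b),$$

$$\liminf\mathbb P(\hat x_n<b)\ge\mathbb P\{L(a)<L(b)\}\ge\mathbb P(X\le a).$$

These inequalities imply $\hat x_n\Rightarrow X$. ∎

For Gaussian $A$ and competing exponentials, $\chi=p\kappa/2$ and $\mathbb E|D|=2\sigma_A/\sqrt\pi$. In this window the separation probability is therefore $\exp\{-pn^2/(2\sqrt\pi\rho)\}+o(1)$.

## 5 Inference on the second plateau

Throughout this section (M1)–(M2) hold, $A$ has moments of all orders, and $n\ll\gamma\ll n^2$. Put $\varepsilon=n/\gamma$, so that $\varepsilon\to0$ and $N_n=\chi n\varepsilon\to\infty$. The letter $c$ denotes constants that do not depend on $n$.

### 5.1 Sums over close pairs

Define

$$\omega(w)=(1+|w|)^3e^{-x_0w_+/2},\qquad\omega_{ij}=\omega(d_{ij}),\qquad P_n(h)=\sum_{i,j}h(d_{ij}).$$

**Lemma 5.1 (Connected configurations).**

1. For any fixed connected multigraph on $v$ subjects, with arbitrarily directed edges, $\mathbb E\prod_{(i,j)}\omega_{ij}=O(\gamma^{1-v})$, the product being over edges.
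2. Uniformly over $|h|\le\omega$, $\operatorname{Var}P_n(h)=O(N_n)$.
3. For fixed $h$ with $|h|\le c\omega$, $P_n(h)/N_n\xrightarrow{p}\langle h\rangle$ and $N_n^{-1/2}\{P_n(h)-\mathbb EP_n(h)\}\Rightarrow\mathcal N(0,\langle h^2\rangle)$.

*Proof.* Condition on the $v$ baseline covariates and put $S=1+\sum|A_i|$. A finite gap satisfies $d_{ij}\ge\gamma|U_i-U_j|-S$, so

$$\omega_{ij}\le cS^3\exp\{-x_0(\gamma|U_i-U_j|-S)_+/4\}.$$

Keep the exponential factors only on a spanning tree. Integrating out the exit time of a leaf gives at most $cS/\gamma$. Repeating this $v-1$ times leaves $c\gamma^{1-v}$ times a power of $S$, which is integrable. This proves the first claim.

In $\operatorname{Var}P_n(h)$, disjoint pairs contribute zero. Pairs sharing exactly one subject contribute $O(n^3/\gamma^2)$, and reversed pairs $O(n^2/\gamma^2)$. Hence, uniformly in $h$,

$$\operatorname{Var}P_n(h)=n(n-1)\,\mathbb Eh(d_{12})^2+O(n\varepsilon^2).$$

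With Lemma 2.1 this gives the second claim, the law of large numbers, and $\operatorname{Var}P_n(h)/N_n\to\langle h^2\rangle$.

The $r$th cumulant of $P_n(h)$ is a sum of joint cumulants indexed by $r$ pairs. A joint cumulant vanishes unless its pairs form a connected graph. If that graph has $v$ vertices, each product of moments in the joint cumulant factorises over connected subgraphs, with $v_1,v_2,\dots$ vertices, that together contain all its edges. Connectedness forces $\sum_k(v_k-1)\ge v-1$, so the product is $O(\gamma^{1-v})$. The $r$th cumulant is therefore $O(\sum_{v=2}^{r+1}n\varepsilon^{v-1})=O(N_n)$. After division by $N_n^{r/2}$ it tends to zero for $r\ge3$, which proves normality. ∎

### 5.2 Model-based, subject-level and event-level variances

Write

$$r_{ij}=\frac{e^{-xd_{ij}}}{1+\sum_ke^{-xd_{ik}}},\qquad m_i=\sum_jr_{ij}d_{ij}.$$

Then $-m_i$ is the residual of Schoenfeld (1982), taken as zero for a censored subject, and

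$$-L_n'=\sum_im_i,\qquad L_n''=\sum_i\Big(\sum_jr_{ij}d_{ij}^2-m_i^2\Big).$$

The score residual of subject $j$ is its Schoenfeld residual, minus its weighted deviation from the mean of every event risk set to which it belongs. Its weight in its own risk set is $1-\sum_kr_{jk}$, so the score residual equals

$$\varphi_j=-m_j\sum_kr_{jk}-\sum_ir_{ij}(d_{ij}-m_i).$$

We compare three variance estimators, all evaluated at $\hat x_n$:

$$\hat V_{\rm model}=\frac1{L_n''},\qquad\hat V_{\rm sand}=\frac{\sum_j\varphi_j^2}{(L_n'')^2},\qquad\hat V_{\rm event}=\frac{\sum_im_i^2}{(L_n'')^2}.$$

The second is the usual subject-level sandwich. The third uses the sum of squared jumps of the score process.

Let $q_x(w)=1/(1+e^{xw})$ and $q=q_{x_0}$, and set

$$J=\langle w^2q(1-q)\rangle=\frac{\pi^2}{6x_0^3},\qquad K=\langle w^2q^2\rangle,\qquad K^\circ=\big\langle w^2q^2\{q^2+(1-q)^2\}\big\rangle.$$

The value of $J$ follows by differentiating (4) twice. Differentiating once gives $\langle wq\rangle=0$. Let $\bar x_n$ minimise $\mathbb EL_n$ on $(0,\infty)$. By Step 1 of Theorem 3.2 it exists for large $n$ and tends to $x_0$.

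**Theorem 5.2 (Normality, and failure of the subject-level sandwich).** Assume (M1)–(M2), that $A$ has moments of all orders, and that $n\ll\gamma\ll n^2$. Then

$$\sqrt{N_n}\,(\hat x_n-\bar x_n)\Rightarrow\mathcal N(0,K/J^2),$$

$$N_n\hat V_{\rm model}\xrightarrow{p}\frac1J,\qquad N_n\hat V_{\rm sand}\xrightarrow{p}\frac{K^\circ}{J^2},\qquad N_n\hat V_{\rm event}\xrightarrow{p}\frac K{J^2},$$

and $K/2<K^\circ<K$. If in addition $f$ has bounded variation and $\gamma\gg n^{4/3}$, then $\bar x_n$ may be replaced by $x_0$.

*Proof. Step 1: reduction to pairs.* Restrict $x$ to $[x_0/2,2x_0]$, where $(1+|w|)^3q_x(w)\le\omega(w)$. Put $q_{ij}=q_x(d_{ij})$ and

$$\eta_j=\sum_{k\ne l}\omega_{jk}\omega_{jl}+\sum_i\sum_{k\ne j}\omega_{ij}\omega_{ik}.$$

Every term of $\eta_j$ and $\eta_j^2$ corresponds to a connected graph on at least three subjects. Lemma 5.1 therefore gives

$$\mathbb E\sum_j(\eta_j+\eta_j^2)=O(n\varepsilon^2)=o(N_n). \tag{8}$$

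Direct subtraction shows that

$$0\le q_{ij}-r_{ij}=q_{ij}\sum_{k\ne j}r_{ik}\le q_{ij}\sum_{k\ne j}q_{ik}. \tag{9}$$

In each left side below, bound the terms that involve two different gaps by products of $\omega$, and apply (9) to the other terms. Uniformly in $x$,

$$\begin{aligned}
m_j&=\sum_kq_{jk}d_{jk}+O(\eta_j),\\
\sum_kr_{jk}d_{jk}^2-m_j^2&=\sum_kq_{jk}(1-q_{jk})d_{jk}^2+O(\eta_j),\\
-\varphi_j&=\sum_kq_{jk}^2d_{jk}+\sum_iq_{ij}(1-q_{ij})d_{ij}+O(\eta_j).
\end{aligned}\tag{10}$$

*Step 2: the variance estimators.* By (8), the errors in (10) have sum $o_p(N_n)$ and sum of squares $o_p(N_n)$. When the main terms are squared, each cross product involves two gaps sharing exactly one subject, since $d_{jk}$ and $d_{kj}$ are never both finite. By Lemma 5.1 these products total $O_p(n\varepsilon^2)$. Using Cauchy–Schwarz for products of main terms and errors, we obtain, uniformly in $x$ and up to $o_p(N_n)$,

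$$L_n''=P_n\big(w^2q_x(1-q_x)\big),\qquad\sum_im_i^2=P_n(w^2q_x^2),$$

$$\sum_j\varphi_j^2=P_n\big(w^2q_x^2\{q_x^2+(1-q_x)^2\}\big).$$

Each of these kernels, and also $wq_x$, differs from its value at $x_0$ by at most $c|x-x_0|\,\omega$. By Lemma 5.1, at any random point tending to $x_0$ in probability, the three sums divided by $N_n$ tend to $J$, $K$ and $K^\circ$. Theorem 3.2 shows that $\hat x_n$ is such a point. The bounds on $K^\circ$ hold because $1/2<q^2+(1-q)^2<1$ for $w\ne0$.

*Step 3: the score.* Let $R(x)=\sum_i(m_i-\sum_kq_{ik}d_{ik})$, so that $-L_n'(x)=P_n(wq_x)+R(x)$. Delete subject $j$, and denote the new risk-set means by $m_i^{(j)}$. The $j$th summand of $R$, which disappears, is $O(\eta_j)$. For $i\ne j$ we have $m_i=(1-r_{ij})m_i^{(j)}+r_{ij}d_{ij}$. The $i$th summand therefore changes by

$$\big|r_{ij}m_i^{(j)}+(q_{ij}-r_{ij})d_{ij}\big|\le2\omega_{ij}\sum_{k\ne j}\omega_{ik},$$

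where we used (9) and $|m_i^{(j)}|\le\sum_{k\ne j}q_{ik}|d_{ik}|$. The total change is $O(\eta_j)$. The Efron–Stein inequality and (8) give $\operatorname{Var}R(x)=o(N_n)$, uniformly in $x$.

Now $\mathbb EL_n'(\bar x_n)=0$. By Lemma 5.1, $P_n(wq_{\bar x_n}-wq)$ has variance $O(|\bar x_n-x_0|^2N_n)=o(N_n)$. Hence

$$-N_n^{-1/2}L_n'(\bar x_n)=N_n^{-1/2}\{P_n(wq)-\mathbb EP_n(wq)\}+o_p(1)\Rightarrow\mathcal N(0,K).$$

The mean value theorem, $L_n'(\hat x_n)=0$ and Step 2 give the limit law.

*Step 4: the centring.* If $f$ has bounded variation, then $|\chi(u)-\chi|\le\bar f\int|f(t+u)-f(t)|\,\mathrm dt\le cu$ for $u\ge0$. Since $\langle wq\rangle=0$, (2) gives $\mathbb EP_n(wq)=O(n^2/\gamma^2)$. With (8) and (10), this yields $\mathbb EL_n'(x_0)=O(n^3/\gamma^2)$, which is $o(\sqrt{N_n})$ when $\gamma\gg n^{4/3}$. Step 3 then applies at $x_0$. ∎

The last line of (10) explains the failure. A close pair contributes a single term to the score. The subject-level residuals split that term between two subjects in proportions $q$ and $1-q$. The sandwich squares the two pieces separately and loses their cross product.

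### 5.3 The Gaussian benchmark

**Corollary 5.3 (Opposite variance errors).** Under the conditions of Theorem 5.2, let $A$ be Gaussian. Then $K^\circ<K<J$. Thus model-based Wald intervals for $\bar x_n$ are asymptotically conservative, and subject-level sandwich intervals are anti-conservative. If $U$ is also exponential, the Wald intervals for $\theta$ based on any of the three variance estimators contain the least-false coefficient $\theta^\dagger$ with probability tending to zero.

*Proof.* Put $g=1-G-q$ on $(0,\infty)$. Folding the integrals at zero gives

$$\int_0^\infty wg(w)\,\mathrm dw=-\langle wq\rangle=0,\qquad K-J=\int_0^\infty w^2\tanh(x_0w/2)\,g(w)\,\mathrm dw.$$

Up to a constant, the log ratio of the normal density $G'$ to the logistic density $-q'$ is $-w^2/(4\sigma_A^2)+2\log\cosh(x_0w/2)$. This is strictly concave in $w^2$, because $\tanh(u)/u$ decreases. Hence $g'$ is negative on an interval and positive outside its closure.

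Since $g(0)=g(\infty)=0$ and the first integral vanishes, $g$ changes sign exactly once, from positive to negative, at some point $w_*$. The function $k(w)=w\tanh(x_0w/2)$ is strictly increasing, so

$$K-J=\int_0^\infty\{k(w)-k(w_*)\}\,wg(w)\,\mathrm dw<0.$$

For the last claim, all three intervals shrink to $-\pi/(\sqrt6\,\sigma_A)$, whereas $\theta^\dagger\to-1/\sigma_A$ (Akhmedov 2026, Proposition 4.1). ∎

**Remark 5.4 (Size of the errors).** For Gaussian $A$, numerical quadrature gives $K/J\approx0.854$ and $K^\circ/K\approx0.839$. Nominal 95% intervals for $\bar x_n$ then have limiting coverage of about 96.6% (model-based) and 92.7% (subject-level sandwich), whatever the event fraction. By contrast, at fixed $\gamma>0$ in the uncensored Gaussian–exponential benchmark, the score variance always exceeds the curvature (Akhmedov 2026, Theorem 6.5).

For Gumbel $A$, the difference $D$ is logistic and $G=1-q$, so $K=J$. Nevertheless $K^\circ/K=2/3+2/\pi^2$, by the identity $\int w^2q_1^2(1-q_1)^2\,\mathrm dw=(\pi^2-6)/18$. The subject-level sandwich thus fails even when the information equality holds.

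## 6 Discussion

**Why there are two levels**

At an event time $t$, the number of other subjects carrying appreciable fitted weight is of order $nf(t)/\gamma$. When that number is large, their baseline weights $e^{-xA_j}$ average to $\mathbb Ee^{-xA}$, and the cumulant generating function determines the fit. When it is small, most events have no close competitor and the information comes from isolated pairs. The fit then becomes a logistic regression on those pairs. By (4), it chooses the logistic law whose variance, $\pi^2/(3x^2)$, equals the variance $2\sigma_A^2$ of the baseline difference. Separation occurs much later, when the whole sample contains only a bounded number of close pairs.

**Scope and limitations**

A bounded exit density excludes grouped times and a censoring time shared by a positive fraction of subjects. We treat one covariate, and the extension to a true effect assumes no censoring. The crossover curve is shown to be continuous, but not monotone. The central limit theorem and the event-level repair are proved only on the second plateau, and the repair is not proposed for fixed $\gamma$. The condition $\gamma\gg n^{4/3}$ is shown only to be sufficient. The results are asymptotic, and we report no simulations.

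### Conclusion

Under (M1)–(M2), a wide range of contamination strengths lies between the regime of the population theory and the onset of separation. Throughout that range the Cox estimate concentrates at $-\pi/(\sqrt6\,\sigma_A)$, a value fixed by the baseline variance alone. A finite estimate with a small robust standard error therefore need not be close even to the least-false coefficient.
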